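# Array Covariance Estimation under Unknown Sparse Noise: Minimax Lower Bounds and a Critical Sparsity

Claude

*Autonomous unpublished manuscript*

***Abstract*—Array processing in correlated noise is a standard motivation for low-rank plus sparse covariance estimation, whose benchmark squared Frobenius error is $(rd+s\log d)/n$. We determine, up to powers of $\log(nd)$, how far the array structure can improve this bound for the low-rank component. The model has $r\le d$ uncorrelated sources obeying the spikiness condition, $n\ge\log^2 d$ Gaussian snapshots, and a bounded noise covariance with at most $s$ nonzero entries in unknown positions, where $s\ge2d$. For a linear array with $d$ sensors and aperture $A$, the answer depends on the critical sparsity $s_{\rm c}=\min\{d^2/r,\ A^2/r^2\}$. Below $s_{\rm c}$, the minimax error is at least $\min\{s^2/(s_{\rm c}n),\ s/(d\sqrt n),\ 1\}$. Above $s_{\rm c}$, it is at least $\min\{s/(d\sqrt n)+s/d^2,\ 1\}$. These bounds hold for every linear array with spacing at least half a wavelength. A convex program attains them, without source separation, on a class containing the uniform and nested arrays. For the uniform array with $s=2d$, the signal covariance is identifiable with order $d$ sources. Nevertheless, order $\sqrt d\log(nd)$ sources with orthogonal steering vectors can make it impossible to reliably locate even one of them within a quarter of the Rayleigh width.**

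***Index Terms*—Factor models, DOA estimation, correlated noise, low-rank plus sparse, minimax lower bound, array design.**

## I. Introduction

The approximate factor model writes a $d\times d$ covariance matrix as $\Sigma_\star=L_\star+\Psi_\star$, where $L_\star$ has rank at most $r$ and $\Psi_\star$ has at most $s$ nonzero entries [1]–[4]. Under the spikiness condition $\|L_\star\|_\infty\lesssim1/d$, Agarwal, Negahban and Wainwright [3] estimate both components from $n\ge d$ samples with squared Frobenius error

$$\frac{rd}{n}+\frac{s\log d}{n}+\frac{s}{d^2}.\tag{1}$$

The last term is an error floor, unavoidable for general low-rank matrices under spikiness alone. Zou and Zhao [1] state a bound on the covariance error without the floor, and derive it by bounding the error of the low-rank component. They require $n>48rd/\sigma_r^2(L_\star)$ and conjecture that this requirement can be relaxed.

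One of the two applications developed in the introduction of [1] is direction-of-arrival (DOA) estimation. There, $\Psi_\star$ describes noise correlated across some pairs of sensors, and $L_\star$ carries the information about the sources. The loadings are steering vectors, so $L_\star$ has only $2r$ parameters. This suggests that (1) is far from the best possible bound in this application.

In this paper, we find the limit of the improvement for uncorrelated sources. For a linear array of aperture $A$, measured in half wavelengths, put

$$s_{\rm c}=\min\Big\{\frac{d^2}{r},\ \frac{A^2}{r^2}\Big\}.\tag{2}$$

The following statements hold under Assumptions 1 and 2 below, up to powers of $\log(nd)$ in both the rates and the thresholds.

(i) If $s\ll s_{\rm c}$, no estimator on any array has worst-case error below $\min\{s^2/(s_{\rm c}n),\,s/(d\sqrt n),\,1\}$.

(ii) If $s\gg s_{\rm c}$, the floor $s/d^2$ is present on every array.

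(iii) A convex program is optimal in both regimes on *balanced* arrays. These exist at every order of aperture from $d$ to $d^2$. In the first regime, the term $rd/n$ disappears, the term $s/n$ shrinks by the factor $s/s_{\rm c}$, and no condition on $\sigma_r(L_\star)$ is needed.

Thus an array avoids the floor for at most about $\min\{d^2/s,\ A/\sqrt s\}$ sources. For the uniform linear array (ULA), this is $d/\sqrt s$, although $L_\star$ remains identifiable up to order $d^2/s$ sources. To our knowledge, these are the first minimax rates for array covariances with an unknown sparse noise pattern.

Section II describes the model and earlier work. Section III gives the estimator, Section IV states the results, and Section V concludes. All proofs are in the Appendix.

*Notation.* We write $\|X\|_{\rm F}$ and $\|X\|_2$ for the Frobenius and spectral norms. The norms $\|X\|_1$ and $\|X\|_\infty$ are entrywise, $\|X\|_0$ counts nonzero entries, and $\langle X,Y\rangle=\sum_{j,k}\overline{X_{jk}}Y_{jk}$. The circle $\mathbb T=\mathbb R/2\pi\mathbb Z$ carries normalized Lebesgue measure. The total variation norm of a measure $\sigma$ is $\|\sigma\|$. The letters $c,C$ denote positive absolute constants that may change between occurrences. Throughout,

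$$\Lambda=\log(nd),\qquad \varepsilon=(nd)^{-3}.$$

## II. Covariance Matrix Estimation for Linear Arrays

Let the sensors have positions $z_1<\dots<z_d$, in half wavelengths, and let $A=z_d-z_1$. A source at angle $\theta$ has spatial frequency $\omega=\pi\sin\theta$ and steering vector $a(\omega)=(e^{\mathrm i\omega z_j})_{j\le d}$.

We describe uncorrelated sources by a nonnegative measure $\mu$ on $[-\pi,\pi]$. Each source contributes an atom whose mass is its power. Define

$$f_\mu(x)=\int e^{\mathrm i\omega x}\,d\mu(\omega),\qquad L(\mu)=\int a(\omega)a(\omega)^*\,d\mu(\omega).$$

Then $L(\mu)_{jk}=f_\mu(z_j-z_k)$. We observe $n$ independent circular complex Gaussian snapshots

$$x_1,\dots,x_n\sim\mathcal{CN}(0,\Sigma_\star),\qquad \Sigma_\star=L_\star+\Psi_\star,\qquad L_\star=L(\mu_\star).$$

Their sample covariance is $S=n^{-1}\sum_t x_tx_t^*$, and we put $N=S-\Sigma_\star$.

### A. Existing Estimators

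*1) Unstructured loadings:* Principal components with thresholding [2], convex relaxation [3], [4], and nonconvex refinement [1] apply to general loading matrices. Their guarantees do not use the steering vectors.

*2) Array methods:* Likelihood methods are available when the pattern of the noise covariance is known [5]. The closest work to our model is that of Malek-Mohammadi et al. [6], who propose low-rank plus sparse decomposition for DOA estimation. Finite-sample bounds for Toeplitz covariance estimation, without a sparse nuisance matrix, appear in [7].

### B. Comparison with Line Spectral Estimation

The function $f_\mu$ is a sum of complex exponentials, so our problem is related to line spectral estimation. Atomic norm denoising is nearly minimax for separated frequencies [8]. The outlier-robust guarantees in [9], [10] assume incoherence or separation, and randomly placed outliers. Here both the frequencies and the corrupted positions are arbitrary. Moreover, a lag $z_j-z_k$ may occur many times in the matrix, and the number of repetitions determines how costly it is to corrupt.

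Our proofs draw on several earlier ideas. Filters that reproduce exponential sums are central to [11], [12], and nonnegative certificates are used for positive sources in [13]. The comb construction and the identifiability argument follow ideas of Donoho and Stark [14]. Interleaved spike trains obtained from a concentrated trigonometric polynomial appear in Moitra's super-resolution lower bound [15]. Quadratic dependence on the number of shifted observations is known for estimating a single Gaussian location [16]. To obtain it for covariances, we use the moment-matching method [17], one matrix entry at a time.

## III. The Proposed Estimator

Let $\nu=C_0\sqrt{\Lambda/n}$, where $C_0\ge1$ is a sufficiently large absolute constant. For integer sensor positions, let $(\hat\mu,\hat\Psi)$ solve

$$\begin{aligned}\underset{\mu,\ \Psi}{\text{minimize}}\quad&\tfrac12\|S-L(\mu)-\Psi\|_{\rm F}^2+8s\nu\|\mu\|+2\nu\|\Psi\|_1\\ \text{subject to}\quad&\mu\ge0,\qquad\|\mu\|\le1/d.\end{aligned}\tag{3}$$

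Set $\hat L=L(\hat\mu)$ and $\hat\Sigma=\hat L+\hat\Psi$. The nuclear norm of $L(\mu)$ is $d\|\mu\|$. Hence (3) is the relaxation of [3], [4], restricted to array covariances and tuned differently. It does not use $r$.

The program depends on $\mu$ only through $f_\mu(0),\dots,f_\mu(A)$. By the Carathéodory–Toeplitz theorem, such a sequence comes from a nonnegative measure exactly when its Hermitian Toeplitz matrix is positive semidefinite. Thus (3) is a finite-dimensional convex program with one semidefinite constraint of order $A+1$.

## IV. Main Theory

### A. Preliminaries

**Assumption 1.** *The positions satisfy $z_{j+1}-z_j\ge1$. The dimension $d$ exceeds an absolute constant, and*

$$1\le r\le d,\qquad 2d\le s\le d^2,\qquad n\ge\log^2d.$$

As in [1], the sparsity $s$ includes the diagonal, which explains the restriction $s\ge2d$.

**Assumption 2.** *The measure $\mu_\star\ge0$ has at most $r$ atoms and $\|\mu_\star\|\le1/d$. The noise covariance satisfies $0\preceq\Psi_\star\preceq2I$ and $\|\Psi_\star\|_0\le s$.*

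Since $\|L_\star\|_\infty=\|\mu_\star\|$, the power constraint is exactly the spikiness condition. We call measures and noise covariances satisfying Assumption 2 *admissible*. For a given array, the minimax risk is

$$\mathfrak M=\inf_{\tilde L}\ \sup_{(\mu_\star,\Psi_\star)\text{ admissible}}\mathbb E\|\tilde L-L_\star\|_{\rm F}^2.$$

**Definition 3.** Let $w(\ell)=\#\{(j,k):z_j-z_k=\ell\}$. An array is *balanced* if its positions are integers and

$$w(\ell)\ge\frac1{32}\min\Big\{A+1-|\ell|,\ \frac{d^2}{A}\Big\}\qquad\text{for all integers }|\ell|\le A.$$

The ULA is balanced. So is every integer array with no missing lag and $A\ge d^2/32$, including the two-level nested array of [18] with equal levels. Proposition 13 gives balanced arrays of every intermediate order of aperture.

### B. Lower Bounds for Every Array

**Theorem 4.** *Under Assumptions 1 and 2, every array satisfies*

$$\mathfrak M\ge\frac{c}{\Lambda^4}\min\Big\{\frac{s^2}{\max\{s,s_{\rm c}\}\,n},\ \frac{s}{d\sqrt n},\ 1\Big\}.\tag{4}$$

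*If $s\ge C\Lambda^2s_{\rm c}$, then also*

$$\mathfrak M\ge\frac{c}{\Lambda^2}\cdot\frac{s}{d^2}.\tag{5}$$

*Both bounds remain true when $\Psi_\star\succeq I/2$ is imposed.*

The proof constructs two source configurations whose covariances differ appreciably on only about $s_{\rm c}$ entries. One construction uses periodically spaced lags and gives $d^2/r$. The other uses the longest lags and gives $A^2/r^2$. When $s\gg s_{\rm c}$, the noise covariance can cancel all these entries. When $s\ll s_{\rm c}$, it can perturb a fraction $s/s_{\rm c}$ of them by about $n^{-1/2}$, which imitates a smaller shift of all of them.

The floor (5) lasts as long as $nd\le\exp(c\sqrt{s/s_{\rm c}})$. No lower bound on $\sigma_r(L_\star)$ is imposed, so Theorem 4 does not contradict guarantees that assume one. It shows that above $s_{\rm c}$, removing the floor requires an additional assumption even when the loadings are steering vectors.

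### C. Statistical Error Bounds for Balanced Arrays

**Theorem 5.** *Suppose Assumptions 1 and 2 hold and the array is balanced. With probability at least $1-(nd)^{-3}$, every solution of (3) satisfies*

$$\|\hat L-L_\star\|_{\rm F}^2\le C\min\Big\{\frac sd\sqrt{\frac\Lambda n}+\frac{s}{d^2},\ 1\Big\}.\tag{6}$$

*If $s\le c\,s_{\rm c}/\Lambda^4$, then on the same event*

$$\|\hat L-L_\star\|_{\rm F}^2\le C\min\Big\{\frac{\Lambda^5s^2}{s_{\rm c}n},\ \frac sd\sqrt{\frac\Lambda n},\ 1\Big\},\qquad\|\hat\Sigma-\Sigma_\star\|_{\rm F}^2\le C\frac{s\Lambda}{n}.\tag{7}$$

The bound for the full covariance has no $rd/n$ term. For bounded $r$ and $s\asymp d$, the error for the low-rank component is $1/n$ up to logarithms, which improves (1) by a factor of at least $d$. The sources may be arbitrarily close and arbitrarily weak.

**Corollary 6.** *Under the assumptions of Theorem 5, put*

$$\mathcal R_-=\min\Big\{\frac{s^2}{s_{\rm c}n},\frac{s}{d\sqrt n},1\Big\},\qquad\mathcal R_+=\min\Big\{\frac{s}{d\sqrt n}+\frac{s}{d^2},1\Big\}.$$

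*Then*

$$\begin{aligned}c\Lambda^{-4}\mathcal R_-&\le\mathfrak M\le C\Lambda^5\mathcal R_-&&\text{if }s\le c\,s_{\rm c}/\Lambda^4,\\ c\Lambda^{-4}\mathcal R_+&\le\mathfrak M\le C\Lambda^{1/2}\mathcal R_+&&\text{if }s\ge C\Lambda^2s_{\rm c}.\end{aligned}$$

In these two regimes, balanced arrays are optimal up to logarithms among all arrays with the same $d$ and $A$. Increasing the aperture raises the tolerable number of sources until $A$ reaches order $d^2/\sqrt s$. Beyond that point it gives no further gain.

### D. An Example for the Uniform Linear Array

For the ULA, the floor appears long before identifiability is lost.

**Theorem 7.** *Let $z_j=j$ and suppose Assumption 1 holds.*

*(a) If $16rs<d^2$, then $\Sigma_\star$ determines $L_\star$ among admissible pairs.*

*(b) If $r^2s\ge C\Lambda^2d^2$, there are admissible pairs $(\mu_0,\Psi_0)$ and $(\mu_1,\Psi_1)$ such that:*

1. *Each configuration has mutually orthogonal steering vectors and total power at least $1/(40d)$.*
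2. *Every atom of $\mu_0$ is at distance at least $\pi/d$ from every atom of $\mu_1$.*
3. $\|L(\mu_1)-L(\mu_0)\|_{\rm F}^2\ge cs/d^2$.
4. *The laws of the $n$ snapshots are within total variation distance $(nd)^{-2}$.*

The Rayleigh width of this array is $2\pi/d$. Consider any rule that tries to output one frequency at distance less than $\pi/(2d)$ from some true source. By properties 2 and 4, it succeeds with probability at most $1/2+(nd)^{-2}$ in one of the two configurations.

For example, take $s=2d$ and $r=\lfloor d/33\rfloor$. The signal covariance is identifiable by (a), but (b) applies until $n$ reaches $e^{c\sqrt d}$. With the same sparsity, a balanced array with $A\ge d^{3/2}$ satisfies (7) for all $r\le cd/\Lambda^4$.

## V. Conclusions

For uncorrelated sources in unknown sparse noise, the quantity $s_{\rm c}$ determines both the gain over the unstructured rate and the onset of the error floor. The lower bounds hold for all linear arrays with at least half-wavelength spacing, and a convex program matches them up to logarithms on balanced arrays. We have not determined the exact logarithmic factors or the risk in the polylogarithmic window around $s_{\rm c}$. The lower bounds take the worst case over noise supports, so they do not address a known banded pattern.

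## Appendix

### A. Auxiliary Lemmata

In Lemmas 8 and 9 the array is balanced. Every integer lag up to $A$ then occurs, so $A\le d^2$. For $f=f_{\mu'}-f_\mu$ with $\mu,\mu'\ge0$, define

$$\|f\|_2^2=\sum_{|\ell|\le A}|f(\ell)|^2,\qquad\|f\|_{\rm W}=\inf\big\{\|\sigma\|:f_\sigma(\ell)=f(\ell),\ \ell=0,\dots,A\big\}.$$

The infimum is over complex measures. Since $f(-\ell)=\overline{f(\ell)}$,

$$\max_{|\ell|\le A}|f(\ell)|\le\|f\|_{\rm W}\le\|\mu\|+\|\mu'\|.\tag{8}$$

**Lemma 8.** *With probability at least $1-\varepsilon$, we have $\|N\|_\infty\le\nu$ and, for all $\mu,\mu'\ge0$,*

$$\operatorname{Re}\langle N,L(\mu')-L(\mu)\rangle\le d\nu\,\|f_{\mu'}-f_\mu\|_{\rm W}.$$

*Proof:* Assumption 2 gives $\|\Sigma_\star\|_2\le3$. For Hermitian $X$, the variable $x_t^*Xx_t$ is therefore a weighted sum of independent standard exponentials, with squared weights summing to at most $9\|X\|_{\rm F}^2$. Apply Bernstein's tail bound to the Hermitian and skew-Hermitian parts of a general fixed $X$. Since $n\ge\Lambda$,

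$$|\langle N,X\rangle|\le C\|X\|_{\rm F}\sqrt{\Lambda/n}\tag{9}$$

with probability at least $1-(nd)^{-6}$.

Let $T(\omega)$ have ones on the diagonal, entries $2e^{\mathrm i\omega(z_j-z_k)}$ for $j>k$, and zeros for $j<k$. Then $\|T(\omega)\|_{\rm F}\le2d$. The function $\langle N,T(\omega)\rangle$ is a trigonometric polynomial of degree at most $A$. By Bernstein's derivative inequality, its maximum modulus is at most twice its maximum on $7A$ equally spaced points.

Apply (9) at these points and to the $d^2$ matrix units. A union bound gives $\|N\|_\infty\le\nu$ and $\sup_\omega|\langle N,T(\omega)\rangle|\le d\nu$. Finally, for any $\sigma$ in the definition of $\|f_{\mu'}-f_\mu\|_{\rm W}$, Hermitian symmetry gives

$$\operatorname{Re}\langle N,L(\mu')-L(\mu)\rangle=\operatorname{Re}\int\langle N,T(\omega)\rangle\,d\sigma(\omega)\le d\nu\|\sigma\|.\qquad\blacksquare$$

The next inequality replaces source separation. Only one of its two measures needs to be sparse.

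**Lemma 9.** *Let $\mu,\mu'\ge0$, where $\mu$ has at most $r$ atoms, and let $f=f_{\mu'}-f_\mu$. For every integer $h\ge1$,*

$$\|f\|_{\rm W}\le f(0)+6h\sqrt{r/A}\,\|f\|_2+2(4/5)^h\|\mu\|.$$

*Proof:* We first construct a one-sided filter that is small at the atoms of $\mu$. Put $M=\lfloor A/(2h)\rfloor+1$. The Fejér kernel

$$F_M(\omega)=\frac{\sin^2(M\omega/2)}{M\sin^2(\omega/2)}$$

has degree $M-1$ and mean one. It is at least $4M/\pi^2$ on $|\omega|\le\pi/M$. Let $U$ be the union of the arcs of radius $\pi/M$ around the atoms, and let $\phi=F_M*1_U$. Then $0\le\phi\le1$, the mean of $\phi$ is at most $r/M$, and $\phi\ge4/\pi^2>2/5$ at each atom.

By the Fejér–Riesz theorem, $1-\phi(\omega)/2=|P(e^{-\mathrm i\omega})|^2$ for a polynomial $P$ of degree at most $M-1$, with no zero in the closed unit disk and $P(0)>0$. The mean value property of $\log|P|$ gives

$$\log P(0)=\tfrac12\int_{\mathbb T}\log(1-\phi/2)\ge-\frac{r}{2M}.$$

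Set $v(\omega)=P(e^{-\mathrm i\omega})^h$. Its frequencies lie in $[-A/2,0]$. Also $|v|\le1$ everywhere and $|v|^2\le(4/5)^h$ at the atoms. Its mean is $P(0)^h\ge1-h^2r/A$, so $\|1-v\|_{L^2}^2\le2h^2r/A$. Hence

$$\big\|1-|v|^2\big\|_{L^2}\le\|1-v^2\|_{L^2}\le3h\sqrt{r/A}.\tag{10}$$

Let $\sigma=\mu'-\mu$ and $G(\omega)=\sum_{|\ell|\le A}f(\ell)e^{-\mathrm i\ell\omega}$. Then $\|G\|_{L^2}=\|f\|_2$. The measures $\sigma$ and $G\,d\omega/2\pi$ give the same integral to every trigonometric polynomial of degree at most $A$. For $0\le\ell\le A$, the function $e^{\mathrm i\ell\omega}(1-v^2)$ is such a polynomial. Therefore the measure

$$v^2\,d\sigma+(1-v^2)G\,\frac{d\omega}{2\pi}$$

represents $f$ on $0,\dots,A$. By (10) and Cauchy–Schwarz,

$$\|f\|_{\rm W}\le\int|v|^2\,d(\mu'+\mu)+3h\sqrt{r/A}\,\|f\|_2.$$

Finally,

$$\int|v|^2\,d(\mu'+\mu)=f(0)-\int(1-|v|^2)\,d\sigma+2\int|v|^2\,d\mu.$$

In the middle term we may again replace $\sigma$ by $G\,d\omega/2\pi$ and apply (10). The last term is at most $2(4/5)^h\|\mu\|$. ∎

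The remaining lemmata apply to every array satisfying Assumption 1.

**Lemma 10.** *Let $h=\lceil3\Lambda\rceil$, $11h/r\le\alpha\le1$, and $R=\lceil4h/\alpha\rceil$. Let $g:\mathbb T\to[0,1]$ be even, with Fourier coefficients $|g_q|\le1/|q|$ for $q\ne0$. Then $2R+1\le r$, and there are $\kappa_q=\kappa_{-q}\in[0,1]$ such that $K(t)=\sum_{|q|\le R}\kappa_qg_qe^{\mathrm iqt}$ satisfies*

$$\inf_{|u|\le\alpha}g(t+u)-\varepsilon\le K(t)\le\sup_{|u|\le\alpha}g(t+u)+\varepsilon\qquad\text{for all }t.$$

*For $0<\beta\le\pi/R$, we can write $K(\beta x)=f_{\mu_1}(x)-f_{\mu_0}(x)$. Here $\mu_0,\mu_1$ are even nonnegative measures on $[-\pi,\pi]$, each with at most $r$ atoms and mass at most $3\Lambda$.*

*Proof:* We have $2R+1\le11h/\alpha\le r$. Convolve $g$ with $2h$ copies of the uniform distribution on $[-\alpha/(2h),\alpha/(2h)]$. The result is an average of translates of $g$ by at most $\alpha$. Its Fourier coefficients are $\kappa_qg_q$, where $\kappa_0=1$ and

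$$\kappa_q=\Big(\frac{\sin(q\alpha/2h)}{q\alpha/2h}\Big)^{2h}\le\Big(\frac{R}{2|q|}\Big)^{2h}\qquad(q\ne0).$$

Truncating at $R$ changes this function by at most

$$2\sum_{q>R}q^{-1}(R/2q)^{2h}\le4^{-h}\le\varepsilon.$$

Take $\mu_1$ and $\mu_0$ to be the positive and negative parts of $\sum_{|q|\le R}\kappa_qg_q\delta_{q\beta}$. Their combined mass is at most $3+2\log R\le3\Lambda$. ∎

The coefficient condition holds whenever $g$ has total variation at most $2\pi$. This covers the indicator of a union of two arcs, and a triangle of height one.

In the next two lemmata, $\mu_0,\mu_1$ are even admissible measures, $L_i=L(\mu_i)$, and $\Delta=L_1-L_0$. These matrices are real and symmetric.

**Lemma 11.** *Suppose $\|\Delta\|_\infty\le1/(2d)$ and at most $s/2$ entries of $\Delta$ exceed $\varepsilon$ in modulus. Then there are admissible $\Psi_0,\Psi_1\succeq I/2$ for which the two laws of the snapshots are within total variation distance $(nd)^{-2}$. In particular, $\mathfrak M\ge\|\Delta\|_{\rm F}^2/10$.*

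*Proof:* Let $E$ keep the entries of $\Delta$ exceeding $\varepsilon$ in modulus. Then $\|E\|_2\le1/2$, so $\Psi_0=I$ and $\Psi_1=I-E$ are admissible and at least $I/2$. With $\Sigma_i=L_i+\Psi_i$, we have $\Sigma_0\succeq I$ and $\|\Sigma_1-\Sigma_0\|_{\rm F}\le d\varepsilon$.

Put $X=\Sigma_0^{-1/2}(\Sigma_1-\Sigma_0)\Sigma_0^{-1/2}$. The Kullback–Leibler divergence between the two laws is

$$n\{\operatorname{tr}X-\log\det(I+X)\}\le n\|X\|_{\rm F}^2\le nd^2\varepsilon^2.$$

Pinsker's inequality gives the first claim. Any estimator yields a test by choosing the closer of $L_0$ and $L_1$. When this test is wrong, the estimation error is at least $\|\Delta\|_{\rm F}/2$. This gives the second claim. ∎

**Lemma 12.** *Let $b=1/(100\sqrt n)$ and $D=\lceil5\log d\rceil$. If*

$$\|\Delta\|_\infty\le\min\Big\{\frac b2,\frac1{100dD}\Big\},\qquad\|\Delta\|_1\le\frac{sb}{100D},$$

*then $\mathfrak M\ge\|\Delta\|_{\rm F}^2/10$, even when $\Psi_\star\succeq I/2$ is imposed.*

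*Proof:* We construct two priors and compare them one entry at a time.

*Priors.* Fix $j<k$ and put $p_{jk}=D|\Delta_{jk}|/b$. For a real polynomial $P$ of degree at most $D$, Bernstein's inequality gives

$$|P'(u)|\le\frac{2D}{b}\sup_{[-b,b]}|P|\qquad(|u|\le b/2).$$

Thus $P\mapsto P(\Delta_{jk})-P(0)$ has norm at most $2p_{jk}$. By the Hahn–Banach and Riesz theorems, it is represented by a signed measure $\sigma$ on $[-b,b]$ with $\|\sigma\|\le2p_{jk}$. Since $\sigma$ annihilates constants, its parts $\sigma_\pm$ have a common mass $p\le p_{jk}$. The probability measures

$$\pi^0_{jk}=\frac{\delta_0+\sigma_+}{1+p},\qquad\pi^1_{jk}=\frac{\delta_{\Delta_{jk}}+\sigma_-}{1+p}$$

have equal moments through degree $D$. Call a draw *exceptional* if it differs from $0$ under $\pi^0_{jk}$, or from $\Delta_{jk}$ under $\pi^1_{jk}$. This has probability at most $p_{jk}$.

Under hypothesis $i$, draw a symmetric matrix $Y$ with zero diagonal and independent entries $Y_{jk}\sim\pi^i_{jk}$. Generate the snapshots with covariance $L_0+I+Y$, using $I$ instead if this matrix is not positive definite. The corresponding components are $(L_0,\ I+Y)$ under hypothesis 0 and $(L_1,\ I+Y-\Delta)$ under hypothesis 1.

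*Admissibility.* Consider any hybrid prior, in which each entry uses one of its two laws. The expected number of exceptional entries in a row is at most $1/(100b)$. By Chernoff's bound, this number exceeds $1/(4b)$ with probability at most

$$2^{-25\sqrt n}\le d^{-17}.$$

Hence, with probability at least $1-d^{-16}$, every absolute row sum of $Y$ is at most

$$d\|\Delta\|_\infty+1/4\le0.26.\tag{11}$$

Under either hypothesis, the expected total number of exceptional entries is at most $D\|\Delta\|_1/b\le s/100$. By Markov's inequality, there are at most $s/2$ with probability at least $0.98$. Since $\|\Delta\|_2\le0.01$, the noise covariance is admissible and at least $I/2$ with probability at least $0.97$.

*Comparison.* Take two hybrids that differ only at $(j,k)$, and condition on all other entries. Write the covariance as $\Sigma'+uE$, where $u=Y_{jk}$ and $E=e_je_k^\top+e_ke_j^\top$. By (11), $\Sigma'\succeq I/2$ except with probability $d^{-16}$.

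Suppose this holds, and let $Q_u$ be the density of the $n$ snapshots. The nonzero eigenvalues $\lambda_1,\lambda_2$ of $\Sigma'^{-1/2}E\Sigma'^{-1/2}$ have modulus at most 2. Diagonalizing this matrix and integrating gives

$$\int\frac{Q_uQ_{u'}}{Q_0}=\prod_{i=1}^2(1-\lambda_i^2uu')^{-n}=\sum_{q\ge0}\gamma_q(uu')^q,\qquad\gamma_q\ge0.$$

Let $\xi=\pi^0_{jk}-\pi^1_{jk}$. By Cauchy–Schwarz and moment matching,

$$\begin{aligned}\Big\|\int Q_u\,d\xi(u)\Big\|_{L^1}^2&\le\sum_{q>D}\gamma_q\Big(\int u^q\,d\xi\Big)^2\le4\sum_{q>D}\gamma_qb^{2q}\\&\le4^{1-D}\sum_{q\ge0}\gamma_q(4b^2)^q\le4^{1-D}(1-16b^2)^{-2n}\le5\cdot4^{-D}.\end{aligned}$$

Summing over the entries, the total variation distance between the two mixtures is at most $d^2(2^{-D}+d^{-16})\le0.01$.

Every test therefore errs with probability at least $0.49$ under one mixture. Discarding the exceptional $0.03$ of that prior, it errs with probability at least $0.46$ at some admissible pair with $\Psi_\star\succeq I/2$. The testing argument of Lemma 11 completes the proof. ∎

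### B. Propositions

The following arrays have the concatenated nested form of [19].

**Proposition 13.** *Let $p=\lfloor d/3\rfloor$ and $\gamma\in\{1,\dots,p\}$. Starting at $0$, place sensors with $p$ gaps of length 1, then $d-1-2p$ gaps of length $\gamma$, then $p$ gaps of length 1. This array is balanced, and $\gamma d/4\le A\le\gamma d$.*

*Proof:* The aperture bounds are immediate. For $0\le\ell\le A$, each sensor in $[\ell,\ell+p]$ forms the lag $\ell$ with a sensor in $[0,p]$. If $\ell+p\le A$, there are at least

$$\lfloor(p+1)/\gamma\rfloor\ge p/(2\gamma)\ge d^2/(32A)$$

such sensors. Otherwise, every integer in $[\ell,A]$ is occupied, so $w(\ell)\ge A+1-\ell$. Finally, $w(-\ell)=w(\ell)$. ∎

**Proposition 14.** *There is an absolute constant $C_1$ with the following property. Take any array satisfying Assumption 1 and any $m$ with*

$$\min\{d^2,\ C_1\Lambda^2s_{\rm c}\}\le m\le d^2.$$

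*There are even nonnegative measures $\mu_0,\mu_1$, each with at most $r$ atoms and mass at most $3\Lambda$, such that $\Delta=L(\mu_1)-L(\mu_0)$ satisfies*

$$\|\Delta\|_\infty\le2,\qquad\|\Delta\|_{\rm F}^2\ge m/30,\qquad\#\{(j,k):|\Delta_{jk}|>\varepsilon\}\le200m.$$

*Proof:* If $m\ge d^2/100$, take $\mu_0=0$ and $\mu_1=\delta_0$. Otherwise $m\ge C_1\Lambda^2s_{\rm c}\ge1$, and there are two cases. Both use Lemma 10, which gives the bounds on the atoms, the masses and $\|\Delta\|_\infty$.

*Case 1: $s_{\rm c}=A^2/r^2$.* Round $m$ up to an integer. This at most doubles it, so $m\le d^2/50$. Put $J=\sqrt m$, and let $x_0$ be the $m$-th largest of the $d^2$ lags, counted with multiplicity. We claim that at most $13m$ lags are at least $x_0-J$.

Arrange the lags in the table $y(j,k)=z_{d+1-j}-z_k$. Increasing either index by one decreases $y$ by at least one. Fewer than $m$ entries exceed $x_0$, so $y(\lceil J\rceil,\lceil J\rceil)\le x_0$. Every entry that is at least $x_0-J$ therefore has

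$$\min\{j,k\}\le\lceil J\rceil+J\le3J.$$

Each row or column contains at most $J+1\le2J$ entries in $[x_0-J,x_0]$. The total is at most $m+2(3J)(2J)=13m$, as claimed. At least $d^2/2$ lags are nonnegative, so this also shows $x_0-J>0$.

Apply Lemma 10 with $\beta=\pi/A$, $\alpha=\pi J/(2A)$, and

$$g(t)=1\{|t|\ge\pi(x_0-J/2)/A\},\qquad t\in[-\pi,\pi].$$

We have $\alpha\le1$ because $A\ge d-1$. We have $\alpha\ge11h/r$ when $C_1$ is large, and $\beta\le\pi/R$ because $R\le d/2\le A$. Then $\Delta_{jk}\ge1-\varepsilon$ when $|z_j-z_k|\ge x_0$, and $|\Delta_{jk}|\le\varepsilon$ when $|z_j-z_k|<x_0-J$. At least $m$ entries are of the first kind, and all but $26m$ are of the second.

*Case 2: $s_{\rm c}=d^2/r$.* Put $\alpha=m/d^2$, which lies in $[11h/r,1/100]$ when $C_1$ is large. Let $R$ be as in Lemma 10. Choose $\beta$ uniformly from $[1/R,2/R]$ and, independently, $\varphi$ uniformly from $\mathbb T$. Define

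$$Z(t)=\#\{(j,k):\operatorname{dist}(\beta(z_j-z_k)-\varphi,\,2\pi\mathbb Z)\le t\}.$$

Then $\mathbb EZ(\alpha)=m/\pi$ and $\mathbb EZ(3\alpha)=3m/\pi$.

Two lags at distance $u$ are both counted by $Z(\alpha)$ with probability at most

$$\frac\alpha\pi\,\mathbb P\{\operatorname{dist}(\beta u,2\pi\mathbb Z)\le2\alpha\}.$$

If $u>2\alpha R$, then $\beta u$ is uniform on $[y,2y]$ with $y=u/R>2\alpha$. This interval meets at most $2y/\pi$ of the intervals $2\pi q+[-2\alpha,2\alpha]$. The probability in the last display is thus at most $8\alpha/\pi$. By the spacing assumption, at most $d(4\alpha R+1)\le5\alpha d^2$ lags lie within $2\alpha R$ of any given lag. Consequently,

$$\mathbb EZ(\alpha)^2\le\frac m\pi\Big(5+\frac8\pi\Big)m\le24\,(\mathbb EZ(\alpha))^2.$$

The Paley–Zygmund inequality gives $Z(\alpha)\ge m/(2\pi)$ with probability at least $1/96$. Markov's inequality gives $Z(3\alpha)\le100m$ with probability at least $0.99$. Fix $\beta,\varphi$ for which both hold.

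Apply Lemma 10 to the indicator of the points within $2\alpha$ of $\varphi$ or $-\varphi$. The entries counted by $Z(\alpha)$ are at least $1-\varepsilon$. Outside the entries counted by $Z(3\alpha)$ and their transposes, all entries have modulus at most $\varepsilon$. ∎

### C. Proof of Theorem 4

*Proof:* Put $m_0=\min\{d^2,\max\{s,C_1\Lambda^2s_{\rm c}\}\}$ and let $m\in[m_0,d^2]$. The matrix in Proposition 14 has entrywise $\ell_1$ norm at most $400m+d^2\varepsilon\le401m$. Multiply its two measures by

$$t=\frac c\Lambda\min\Big\{\frac{s}{m\sqrt n},\frac1d\Big\}.$$

For small $c$, they become admissible. Since $m\ge s$ and $D\le6\Lambda$, they also satisfy the hypotheses of Lemma 12. Hence

$$\mathfrak M\ge ct^2m\ge\frac{c}{\Lambda^2}\min\Big\{\frac{s^2}{mn},\frac{m}{d^2}\Big\}.$$

Choose $m$ to be the point of $[m_0,d^2]$ nearest to $sd/\sqrt n$. This gives

$$\mathfrak M\ge\frac{c}{\Lambda^2}\min\Big\{\frac{s^2}{m_0n},\frac{s}{d\sqrt n},1\Big\}.$$

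Since $m_0\le C\Lambda^2\max\{s,s_{\rm c}\}$, we obtain (4).

If $s\ge400C_1\Lambda^2s_{\rm c}$, apply Proposition 14 with $m=s/400$ and multiply the measures by $1/(3\Lambda d)$. Lemma 11 then gives (5). ∎

### D. Proof of Theorem 5

*Proof:* Work on the event of Lemma 8. Put

$$\Delta=\hat L-L_\star,\qquad f=f_{\hat\mu}-f_{\mu_\star},\qquad\rho=\|f\|_{\rm W}.$$

By (8), $\|\Delta\|_\infty\le\rho\le2/d$, and so $\|\Delta\|_{\rm F}\le2$.

Minimizing (3) over $\Psi$ produces the Huber loss, as in [20]:

$$H(y)=\min_{\psi\in\mathbb C}\{\tfrac12|y-\psi|^2+2\nu|\psi|\}.$$

This function is convex and $2\nu$-Lipschitz, and equals $|y|^2/2$ for $|y|\le2\nu$. Optimality of $\hat\mu$ gives

$$\sum_{j,k}\big[H((N+\Psi_\star-\Delta)_{jk})-H((N+\Psi_\star)_{jk})\big]+8s\nu f(0)\le0.$$

Off the support of $\Psi_\star$, the bracket is at least

$$\tfrac12\min\{|\Delta_{jk}|^2,\nu|\Delta_{jk}|\}-\operatorname{Re}(\overline{N_{jk}}\Delta_{jk}).\tag{12}$$

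Indeed, equality holds for $|\Delta_{jk}|\le\nu$, and convexity along rays gives the other case. On the support, the bracket is at least $-2\nu\rho$, and hence at least (12) minus $\tfrac72\nu\rho$. Summing and using Lemma 8 with $d\le s/2$ yields

$$\tfrac12\sum_{j,k}\min\{|\Delta_{jk}|^2,\nu|\Delta_{jk}|\}+8s\nu f(0)\le4s\nu\rho.$$

Since $|f(0)|\le\rho$ and $|\Delta_{jk}|\le\rho$, it follows that

$$f(0)\le\rho/2,\qquad\|\Delta\|_{\rm F}^2\le24s\rho\max\{\nu,\rho\}.\tag{13}$$

Substituting $\rho\le2/d$ proves (6).

Now assume $s\le c\,s_{\rm c}/\Lambda^4$. We show that

$$\rho\le C\Lambda^4\frac{s}{s_{\rm c}}\,\nu\le\nu.\tag{14}$$

If $\rho\le8\varepsilon$, this follows from $s/s_{\rm c}\ge2/d$ and $\nu\ge n^{-1/2}$. Otherwise, Lemma 9 with $h=\lceil14\Lambda\rceil$ and the first part of (13) give

$$\rho^2\le C\Lambda^2\frac rA\|f\|_2^2.\tag{15}$$

For any $u>0$, at most $2u$ integers $|\ell|\le A$ satisfy $A+1-|\ell|\le u$. For the others, balance gives $1/w(\ell)\le32(1/u+A/d^2)$. Since $\|\Delta\|_{\rm F}^2=\sum_\ell w(\ell)|f(\ell)|^2$,

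$$\|f\|_2^2\le2u\rho^2+32\Big(\frac1u+\frac A{d^2}\Big)\|\Delta\|_{\rm F}^2.$$

Take $u=4\|\Delta\|_{\rm F}/\rho$ and substitute into (15):

$$\rho^2\le C\Lambda^2\Big(\frac rA\,\rho\|\Delta\|_{\rm F}+\frac r{d^2}\|\Delta\|_{\rm F}^2\Big).$$

Solving this quadratic inequality gives

$$\rho^2\le C\Lambda^4\Big(\frac{r^2}{A^2}+\frac r{d^2}\Big)\|\Delta\|_{\rm F}^2\le\frac{C\Lambda^4}{s_{\rm c}}\|\Delta\|_{\rm F}^2.$$

With (13), this yields $\rho\le C\Lambda^4(s/s_{\rm c})\max\{\nu,\rho\}$. The coefficient is below one when $c$ is small, which proves (14).

We now have $\|\Delta\|_{\rm F}^2\le24s\nu\rho$. The first bound in (7) follows from (14), $\rho\le2/d$ and $\|\Delta\|_{\rm F}\le2$.

Finally, $\hat\Psi$ is the entrywise soft thresholding of $S-\hat L$ at level $2\nu$. Off the support of $\Psi_\star$, we have $|(S-\hat L)_{jk}|\le\nu+\rho\le2\nu$, so $\hat\Psi_{jk}=0$. On the support, $|(\hat\Sigma-S)_{jk}|\le2\nu$. Therefore

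$$\|\hat\Sigma-\Sigma_\star\|_{\rm F}^2\le\|\Delta\|_{\rm F}^2+9s\nu^2\le33s\nu^2.\qquad\blacksquare$$

### E. Proof of Corollary 6

*Proof:* The loss of $\hat L$ never exceeds 4, and both rates are at least $1/n$. The failure event in Theorem 5 thus changes only the constants in the upper bounds.

The first lower bound is (4). For the second, if $n\le d^2$, then $s/n\ge s/(d\sqrt n)\ge s/d^2$, so (4) suffices. If $n>d^2$, then $\mathcal R_+\le2s/d^2$, so (5) suffices. ∎

### F. Proof of Theorem 7

*Proof:* (a) Suppose two admissible pairs have the same covariance, and let $\Delta=L(\mu_1)-L(\mu_0)$. Then $\|\Delta\|_0\le2s$. If $\Delta\ne0$, then $f_{\mu_1}-f_{\mu_0}$ is a nonzero combination of at most $2r$ distinct characters of $\mathbb Z$. By the Vandermonde determinant, it cannot vanish at $2r$ consecutive integers.

It is therefore nonzero at no fewer than $\lfloor d/(4r)\rfloor\ge d/(8r)$ lags in $[1,d/2]$. Each such lag and its negative account for at least $d$ entries. Thus $\|\Delta\|_0\ge d^2/(8r)>2s$, a contradiction.

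(b) Put $\alpha=\sqrt s/(4d)\le1/4$. The hypothesis ensures $\alpha\ge11h/r$. Apply Lemma 10 with $\beta=\pi/d$ and

$$g(t)=\max\{0,\ 1-\operatorname{dist}_{\mathbb T}(t,\pi)/(4\alpha)\}.$$

A triangle centered at zero has nonnegative Fourier coefficients. Hence $(-1)^qg_q\ge0$ and $\sum_q|g_q|=1$. It follows that $\mu_1$ is supported on the points $\pi q/d$ with $q$ even, and $\mu_0$ on those with $q$ odd, where $|q|\le R<d/2$. This gives the orthogonality and separation claims.

The distance from $\pi\ell/d$ to $\pi$ on $\mathbb T$ is $\pi(d-|\ell|)/d$. So $\Delta_{jk}=K(\pi(j-k)/d)$ satisfies

$$\begin{aligned}|\Delta_{jk}|&\le\varepsilon&&\text{if }d-|j-k|>\sqrt s/2,\\ \Delta_{jk}&\ge1/4&&\text{if }d-|j-k|\le\sqrt s/(4\pi).\end{aligned}$$

For $1\le J<d$, exactly $\lfloor J\rfloor(\lfloor J\rfloor+1)$ entries have $d-|j-k|\le J$. Thus at most $s/2$ entries exceed $\varepsilon$ in modulus, while $\|\Delta\|_{\rm F}^2\ge cs$.

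The two masses sum to $K(\pi)\in[1/4,1]$ and differ by $|K(0)|\le\varepsilon$, so each is at least $1/10$. Multiply both measures by $1/(4d)$. Properties 1–3 then hold, and Lemma 11 supplies noise covariances satisfying property 4. ∎
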